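# LOSS OF ACCURACY AT THE ENDPOINT OF THE MODIFIED STEEPEST DESCENT METHOD UNDER A FROZEN CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Sabari modified the step length of steepest descent with frozen derivative by means of an exponent $0<q<\frac12$. The classical step corresponds to $q=\frac12$. We show that this endpoint behaves differently when the only nonlinearity assumption is their cone condition, with constant $0<\eta<\frac12$ and $\|F'(x_0)\|\le1$. For every $q<\frac12$, the discrepancy principle with a sufficiently large parameter is order optimal for all Hölder source exponents below an explicit number $\nu_*(\eta)>0.464$. For $q=\frac12$ and every such $\eta$, the order saturates strictly below $\nu_*(\eta)$, even if the initial error is a finite sum of singular vectors. As $\eta\to\frac12$, the saturation index of the classical step tends to zero with the exact order $1/|\log(1-2\eta)|$.

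*Key words and phrases.* nonlinear ill-posed problem; steepest descent method; discrepancy principle; saturation; lower bound.

## 1. Introduction

Let $X,Y$ be real Hilbert spaces and let $F:D(F)\subseteq X\to Y$ be Fréchet differentiable. A solution $\hat x$ of

$$F(x)=y \tag{1.1}$$

is to be approximated from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. For an initial guess $x_0$, put $K=F'(x_0)\ne0$ and $A=K^*K$. We study the iteration

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-K^*(F(x_k)-y^\delta),\qquad \alpha_k=\frac{\|s_k\|^2}{\|A^qs_k\|^2}, \tag{1.2}$$

where $0<q\le\frac12$, under the source condition

$$x_0-\hat x=A^\nu v,\qquad v\in X,\ \nu>0. \tag{1.3}$$

For $q=\frac12$ this is the steepest descent method of Neubauer and Scherzer [9, 11] with the derivative frozen at $x_0$, as in [3]. The exact data rates in [3, 9] concern $\nu=\frac12$. To reach other exponents, George and Sabari [4] introduced the steps with $q<\frac12$. With $B=\|A\|^{1/2-q}$, their two nonlinearity assumptions are the following. We take them on the closed ball $B(x_0,2\|x_0-\hat x\|)\subseteq D(F)$.

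- $(\mathcal A_1)$ $F'(x)=R(x,x')F'(x')$, where $\|R(x,x')-I\|\le C\|x-x'\|$.
- $(\mathcal A_2)$ $\|F(x)-F(x')-K(x-x')\|\le\eta\|F(x)-F(x')\|$, where $0<\eta<1-\frac{B^2}2$.

For exact data, [4] states $\|x_k-\hat x\|=O(k^{-\nu})$ for $2\nu<\frac12-q$, under $(\mathcal A_1)$ and a smallness condition. For noisy data it adds $(\mathcal A_2)$ and stops at the first index $k_*$ with

$$\|F(x_{k_*})-y^\delta\|\le\tau\delta,\qquad\text{where }\ \tau>\frac{2(1+\eta)}{2-2\eta-B^2}. \tag{1.4}$$

The optimal order under (1.3) is

$$\|x_{k_*}-\hat x\|=O\big(\delta^{2\nu/(2\nu+1)}\big). \tag{1.5}$$

Hanke, Neubauer and Scherzer [6] proved this order for the Landweber iteration with $\nu\le\frac12$. For $\nu=\frac12$, Jin [7] treated bounded variable steps, and Gao, Lu and Tian [2] treated a safeguarded Anderson acceleration. These results place the source condition at $\hat x$ and assume range invariance of the type $(\mathcal A_1)$. We know of no published saturation result that distinguishes the step lengths in (1.2).

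We drop $(\mathcal A_1)$ and ask whether the restriction $q<\frac12$ matters. For $0<\eta<\frac12$, define the *saturation index* $\nu_q(\eta)$ as the supremum of those $\nu$ for which some $\tau$ makes (1.5) true for every problem satisfying $\|K\|\le1$, $(\mathcal A_2)$ and (1.3). The constant in (1.5) may depend on the problem. Put

$$\kappa=\sqrt{1-\eta^2},\qquad \nu_*=\nu_*(\eta)=\frac{\kappa}{1+\kappa}.$$

We prove (see Theorem 4.3) that the index jumps at the endpoint:

$$0<\nu_{1/2}(\eta)<\nu_*(\eta)\le\nu_q(\eta)\qquad(0<q<\tfrac12,\ 0<\eta<\tfrac12).$$

Here $\nu_*(\eta)>2\sqrt3-3>0.464$. In contrast, for $\eta$ close enough to $\frac12$,

$$\frac{0.65}{|\log(1-2\eta)|}\le\nu_{1/2}(\eta)\le\frac{2.75}{|\log(1-2\eta)|}.$$

Thus, under $(\mathcal A_2)$ alone, the classical step with the discrepancy principle has no Hölder rate valid for all $\eta<\frac12$, whereas every modified step has one.

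Section 2 contains the decay estimates. Section 3 derives (1.5) from them and reduces lower bounds to the construction of certain sequences. Section 4 constructs these sequences.

## 2. Convergence analysis of method (1.2)

In this section $(\mathcal A_2)$, (1.3) and (1.4) are assumed. Exact data are included by taking $\delta=0$ and allowing $k_*=\infty$. The letters $c,C$ denote positive constants independent of $k,t,\delta,y^\delta$. Let

$$H=KK^*,\quad L=\|A\|,\quad e_k=x_k-\hat x,\quad z_k=Ke_k,\quad g_k=F(x_k)-y^\delta,$$

and put $\eta_\tau=\eta+(1+\eta)/\tau$ and $\gamma=2-2\eta_\tau-B^2>0$. The first lemma is the monotonicity argument of [4, 6], with a spectral weight added.

**LEMMA 2.1.** *For $k<k_*$ the step (1.2) is well defined, $\alpha_k\ge L^{-2q}$, and*

$$\|g_k-z_k\|\le\eta\|g_k\|+(1+\eta)\delta\le\eta_\tau\|g_k\|, \tag{2.1}$$

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\gamma\alpha_k\|g_k\|^2. \tag{2.2}$$

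*If $\phi\ge0$ is continuous on $[0,L]$ and $\phi(\lambda)\lambda^{-2q}$ is nonincreasing, then*

$$\alpha_k\langle\phi(A)s_k,s_k\rangle\le\langle\phi(H)H^{1-2q}g_k,g_k\rangle. \tag{2.3}$$

*Proof.* Suppose inductively that $\|e_k\|\le\|e_0\|$. Then $(\mathcal A_2)$ gives (2.1), and so

$$\|e_k\|\|s_k\|\ge\langle z_k,g_k\rangle\ge(1-\eta_\tau)\|g_k\|^2>0. \tag{2.4}$$

Since $0\ne s_k\in N(A)^\perp$, the step is defined and $\alpha_k\ge L^{-2q}$.

Let $m$ be the spectral measure of $H$ at $g_k$, so that $\alpha_k=\int\lambda\,dm/\int\lambda^{1+2q}dm$. Chebyshev's integral inequality, applied to the nonincreasing functions $\lambda^{-2q}$ and $\phi\lambda^{-2q}$ and the measure $\lambda^{1+2q}dm$, gives (2.3). In particular $\alpha_k\|s_k\|^2\le B^2\|g_k\|^2$. Together with (2.4) this gives (2.2) and closes the induction. □

Put $t_k=\sum_{j<k}\alpha_j$, $t_*=t_{k_*}$ and $T=\delta^{-2/(2\nu+1)}$, with $T=\infty$ for $\delta=0$. For $t_k\le t<t_{k+1}$ let $g(t)=g_k$ and $z(t)=z_k$. Let $e(t)$ and $E(t)$ be the piecewise linear interpolants of $e_k$ and $\|e_k\|^2$ at the nodes $t_k$. Then (2.2) reads $E'\le-\gamma\|g\|^2$.

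**LEMMA 2.2.** *Let $0<q<\frac12$ and $0<\nu<\nu_*$. Then $E(t)\le Ct^{-2\nu}$ for $0<t<\min\{t_*,T\}$.*

*Proof.* Fix $\beta\in(2\nu,2\nu_*)$. Then $\beta(1-\kappa)<2(1-\beta)\kappa$, so there are $a>0$ and $\theta\in(0,1)$ with

$$a<(1-\beta)\kappa,\qquad \beta(1-\kappa+2\theta)\le2a(1-\theta). \tag{2.5}$$

*Step 1: a weighted error.* Put

$$p=\min\{2q,1-2q\},\qquad u(\lambda)=(\lambda/L)^p,\qquad \phi=1-\kappa+(\eta+\kappa-1)u.$$

Let $\Phi$ be the piecewise linear interpolant of $\langle\phi(A)e_k,e_k\rangle$. Below, $u$ and $\phi$ act on $Y$ as functions of $H$. Since $\eta+\kappa>1$, (2.3) applies. Also $H^{1-2q}\le B^2u$. Hence

$$\begin{aligned}-\Phi'&\ge\langle\phi(2z-B^2ug),g\rangle\\&=\big(\eta^2\|g\|^2-\|g-z\|^2\big)+\|z-(1-\phi)g\|^2+\big\langle\phi\,(2-\phi-\eta^2/\phi-B^2u)g,g\big\rangle.\end{aligned}$$

The first term is at least $-C\delta\|g\|$ by (2.1). The concave function $2-\phi-\eta^2/\phi$ equals $0$ at $\phi=1-\kappa$ and $2-2\eta$ at $\phi=\eta$. It is therefore at least $(2-2\eta)u$, and the last term is at least $c\langle ug,g\rangle$. For any $\omega\in Y$, the middle term is at least

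$$2a\langle\omega,z-\kappa g+(\eta+\kappa-1)ug\rangle-a^2\|\omega\|^2.$$

Young's inequality now gives

$$\Phi'\le-2a\langle\omega,z-\kappa g\rangle+a^2\|\omega\|^2+C\langle u\omega,\omega\rangle+C\delta\|g\|. \tag{2.6}$$

*Step 2: control of long steps.* As in [7], we accumulate the residuals in $Y$. Let

$$d(t)=\exp(-tA)e_0,\qquad w(t)=\int_0^t(Kd-g),\qquad \omega=w/t.$$

Then $e(t)=K^*w+d$. By (1.3), $\|d\|\le Ct^{-\nu}$ and $\|Kd\|\le Ct^{-\nu-1/2}$.

Jensen's inequality for $m/\|g_k\|^2$ gives $\alpha_k\le(\|g_k\|/\|s_k\|)^{4q}$. By (2.4),

$$\alpha_k\|g_k\|^2\le C\|e_k\|^{4q}\|g_k\|^{2-4q}.$$

For $t_k\le t<t_{k+1}$ we have

$$\|e_k\|^2=t\langle z,\omega\rangle+\langle e_k,d\rangle+(t-t_k)\langle z,g\rangle.$$

Since $\|z\|\le2\|g\|$ and $4q<2$, Young's inequality yields

$$(1-\theta)\|e_k\|^2/t\le\langle z,\omega\rangle+C\big(t^{-2\nu-1}+t^{-1}\|g\|^2\big). \tag{2.7}$$

Next, $\phi(\lambda)\le1-\kappa+\theta+C\lambda$ and

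$$\|z_{k+1}-z_k\|^2=\alpha_k^2\|Ks_k\|^2\le B^2\alpha_k\|s_k\|^2\le B^4\|g_k\|^2.$$

So $\Phi+\theta E\le(1-\kappa+2\theta)\|e_k\|^2+C\|g\|^2$ on $[t_k,t_{k+1})$. By (2.5) and (2.7),

$$\beta(\Phi+\theta E)/t\le2a\langle z,\omega\rangle+C\big(t^{-2\nu-1}+t^{-1}\|g\|^2\big). \tag{2.8}$$

Let $t\ge1$ and $\Sigma=\|\omega\|^2+\|g\|^2+t^{-2\nu-1}$. From $K^*\omega=(e(t)-d)/t$ and (2.7) we get $\|K^*\omega\|^2\le C\Sigma/t$. The interpolation inequality gives

$$\langle u\omega,\omega\rangle\le C\|\omega\|^{2-2p}\|K^*\omega\|^{2p}\le Ct^{-p}\Sigma. \tag{2.9}$$

*Step 3: a differential inequality.* Put $V=\Phi+\theta E+a\kappa\|w\|^2/t$. It is bounded, because $\int_0^{t_*}(\|Kd\|^2+\|g\|^2)\le C$. We have $(\|w\|^2/t)'=2\langle\omega,Kd-g\rangle-\|\omega\|^2$, and $\delta\le t^{-\nu-1/2}$ for $t<T$. Thus (2.6), (2.8) and (2.9) give

$$\begin{aligned}V'+\beta V/t\le{}&-a\big((1-\beta)\kappa-a\big)\|\omega\|^2-\theta\gamma\|g\|^2\\&+C\big(t^{-p}\Sigma+t^{-\nu-1/2}(\|\omega\|+\|g\|)+t^{-2\nu-1}\big).\end{aligned}$$

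For $t$ beyond a fixed constant, the right side is at most $Ct^{-2\nu-1}$. Multiply by $t^\beta$ and integrate. Since $\beta>2\nu$, we obtain $\theta E\le V\le Ct^{-2\nu}$. For smaller $t$ the assertion follows from $E\le\|e_0\|^2$. □

Step 2 fails at $q=\frac12$. There we use a different monotone quantity.

**LEMMA 2.3.** *Let $q=\frac12$, $\varepsilon=1-2\eta$ and $\tau\ge6/\varepsilon$. Put $\tilde g_k=(I-\alpha_kH)g_k$. For $k<k_*$,*

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\alpha_k\Big(\frac\varepsilon4\|g_k\|^2+\|\tilde g_k\|^2\Big). \tag{2.10}$$

*Moreover, for every $R>0$ the sequence*

$$\|e_k\|^2+(1+\sqrt3)\langle(I+RA)^{-1}e_k,e_k\rangle,\qquad k\le k_*, \tag{2.11}$$

*is nonincreasing.*

*Proof.* We omit the index $k$. Since $\eta_\tau\le\frac12-\frac\varepsilon4$, we have

$$Q:=\tfrac14\|g\|^2-\|g-z\|^2\ge\tfrac\varepsilon8\|g\|^2.$$

The step rule says that $\langle\alpha H(I-\alpha H)g,g\rangle=0$. Let $\vartheta$ be a continuous function and let $\psi(\lambda)=\frac12+\vartheta(\lambda)(1-\alpha\lambda)$. Expanding both sides and using the step rule, we find

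$$\begin{aligned}\frac{\langle\psi(A)e_k,e_k\rangle-\langle\psi(A)e_{k+1},e_{k+1}\rangle}{\alpha}&=\langle\psi(2z-\alpha Hg),g\rangle\\&=Q+\|z-(1-\psi)g\|^2+\big\langle(\tfrac12+\vartheta-\vartheta^2)\tilde g,\tilde g\big\rangle.\end{aligned}$$

The choice $\vartheta=0$ gives (2.10). Next let $\phi(\lambda)=1+(1+\sqrt3)/(1+R\lambda)$ and $\psi=\phi/(2\phi(1/\alpha))$. This corresponds to

$$\vartheta(\lambda)=\frac{1+\sqrt3}{2\phi(1/\alpha)}\cdot\frac{R}{(\alpha+R)(1+R\lambda)}\in\Big[0,\frac{1+\sqrt3}2\Big].$$

On this interval $\frac12+\vartheta-\vartheta^2\ge0$, which proves the second assertion. □

**LEMMA 2.4.** *In the situation of Lemma 2.3, let $0<\theta\le\frac12$, $\Lambda=1+\varepsilon^{-1}\theta^{-3}$ and $0<\nu\le\frac14$ satisfy*

$$\Lambda^{2\nu}(1+900\,\theta)<2+\sqrt3. \tag{2.12}$$

*Then $E(t)\le Ct^{-2\nu}$ for $0<t<t_*$.*

*Proof.* On $[t_k,t_{k+1})$ put $\bar E(t)=\|e_k\|^2\ge E(t)$ and $\tilde g(t)=\tilde g_k$. By (2.10),

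$$\int_t^{t_*}\Big(\frac\varepsilon4\|g\|^2+\|\tilde g\|^2\Big)\le\bar E(t). \tag{2.13}$$

Suppose that $\Lambda t<t_*$ and that $\bar E(r)\le Mr^{-2\nu}$ for $0<r\le t$. The Cauchy–Schwarz inequality on the intervals $[2^{-i}t,2^{1-i}t]$ gives

$$\int_0^t\|\tilde g\|\le\sqrt M\sum_{i\ge1}(2^{-i}t)^{1/2-\nu}\le6\sqrt M\,t^{1/2-\nu}. \tag{2.14}$$

Let $t_j\le t<t_{j+1}$, and let $\Pi$ be the spectral projection of $A$ for $[0,\theta/t]$. For $i<j$ we have $\alpha_i\le t$, so $\|\Pi K^*g_i\|\le2\sqrt{\theta/t}\,\|\tilde g_i\|$. Hence (1.3) and (2.14) give $\|\Pi e_j\|\le(\|v\|+12\sqrt{\theta M})t^{-\nu}$. With $R=t/\theta^2$ it follows that

$$\langle(I+RA)^{-1}e_j,e_j\rangle\le\|\Pi e_j\|^2+\theta\|e_j\|^2\le(2\|v\|^2+289\,\theta M)t^{-2\nu}.$$

By (2.13) there is $n\ge j$ with $t_n\le\Lambda t$ and $\|g_n\|^2\le4\theta^3\bar E(t)/t$. Since $\|z_n\|\le\frac32\|g_n\|$,

$$\langle(I+RA)^{-1}e_n,e_n\rangle\ge\|e_n\|^2-R\|z_n\|^2\ge\|e_n\|^2-9\theta Mt^{-2\nu}.$$

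Comparing (2.11) at the indices $j$ and $n$, we obtain

$$(2+\sqrt3)\bar E(\Lambda t)\le(2+\sqrt3)\|e_n\|^2\le\big((1+900\,\theta)M+6\|v\|^2\big)t^{-2\nu}.$$

By (2.12), a sufficiently large fixed $M$ gives $\bar E(\Lambda t)\le M(\Lambda t)^{-2\nu}$. If also $M\ge\|e_0\|^2$, the bound holds for $t\le1$. Induction over the intervals $(0,\Lambda^i]$ finishes the proof. □

**THEOREM 2.5.** *Let $\delta=0$. Under the hypotheses of Lemma 2.2 or of Lemma 2.4, $\|x_k-\hat x\|\le Ck^{-\nu}$ for all integers $1\le k\le k_*$.*

*Proof.* We have $\|e_k\|^2=E(t_k)$ and $t_k\ge kL^{-2q}$. □

**REMARK 2.6.** Assumption $(\mathcal A_1)$ on $B(x_0,r)$ implies the inequality in $(\mathcal A_2)$ with $\eta=Cr/(1-Cr)$ if $Cr<1$. So for $B^2<2$ and small $Cr$, Theorem 2.5 extends the range $\nu<\frac14-\frac q2$ of [4] almost to $\frac12$. We do not use the proof in [4], whose inequality (2.15) infers summability of a sequence from square summability.

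## 3. Convergence rates of method (1.2) with noisy data

**THEOREM 3.1.** *Assume $(\mathcal A_2)$, (1.3) and (1.4), together with the hypotheses of Lemma 2.2 or of Lemma 2.4. Then (1.5) holds.*

*Proof.* By Lemma 2.1, $k_*$ is finite. Put $e=e_{k_*}$. We must show that $\|e\|\le CT^{-\nu}$. If $t_*\ge T$, then $\|e\|^2\le E(T)\le CT^{-2\nu}$.

Otherwise let $W=\int_0^{t_*}g$. The dyadic estimate used in (2.14), now with (2.2), gives $\|W\|\le CT^{1/2-\nu}$. We have $e=A^\nu v-K^*W$ and $\|Ke\|\le(1+\eta)(1+\tau)\delta$. Thus

$$\|e\|^2\le\|v\|\|Ke\|^{2\nu}\|e\|^{1-2\nu}+\|Ke\|\|W\|\le C\delta^{2\nu}\|e\|^{1-2\nu}+CT^{-2\nu},$$

which implies the claim. □

For lower bounds we prescribe the iterates first and construct the operator afterwards. This use of Lipschitz extension is familiar from performance estimation [10].

Let $H$ be a compact, positive, injective operator of norm one on a Hilbert space $X$. We call a sequence of pairs $(z_k,g_k)_{k\ge0}$ of nonzero vectors an *$\eta$-orbit of exponent $\nu_0>0$* if the following hold.

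- (O1) The $z_k$ are distinct, each is a finite sum of eigenvectors of $H$, and each eigenvector is orthogonal to all but finitely many $z_k$.
- (O2) $z_{k+1}=z_k-\alpha_kHg_k$, where $\alpha_k=\langle Hg_k,g_k\rangle/\|Hg_k\|^2$.
- (O3) For some $\eta_0\in[0,\eta)$ and all $j,k$, $\ \|(g_j-g_k)-(z_j-z_k)\|\le\eta_0\|g_j-g_k\|$.
- (O4) There are $N\ge1$, $\mu\in(0,1)$ and a linear isometry $S$ with $HS=\mu SH$ such that $(z_{k+N},g_{k+N})=\mu^{\nu_0+1/2}(Sz_k,Sg_k)$ for all $k$.

**PROPOSITION 3.2.** *Let $0<\eta<\frac12$, and let an $\eta$-orbit of exponent $\nu_0$ be given. Then there are a Fréchet differentiable $F:X\to X$ with $F(0)=0$ and a point $x_0$ with $F'(x_0)=H^{1/2}$ such that $(\mathcal A_2)$ holds on all of $X$ and (1.3) holds with $\hat x=0$ for every $\nu>0$. For $q=\frac12$, $y^\delta=y=0$ and any fixed $\tau>0$,*

$$\|x_{k_*}-\hat x\|\ge c\,\delta^{2\nu_0/(2\nu_0+1)}\quad\text{for all small }\delta>0. \tag{3.1}$$

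*In particular, $\nu_{1/2}(\eta)\le\nu_0$.*

*Proof.* Put $\beta=1/(1-\eta^2)$ and $\ell=\beta\eta=\beta-1/(1+\eta)$. Completing the square shows that

$$\|g-z\|\le\eta\|g\|\iff\|g-\beta z\|\le\ell\|z\|. \tag{3.2}$$

By (O3) and the same equivalence for $\eta_0$, the map $z_k\mapsto g_k-\beta z_k$ has Lipschitz constant at most $\ell_0=\beta-1/(1+\eta_0)$. Here $\beta-1\le\ell_0<\ell$. By (O4) we may adjoin the limit $0\mapsto0$.

*Extension.* Let $(\varphi_i)_{i\ge1}$ be an orthonormal eigenbasis of $H$ and let $\theta>0$ be small. Let $d_k>0$ be the distance from $z_k$ to $\{0\}\cup\{z_j:j\ne k\}$. By (O1), for each $m$ there is a ball $D_m$ about $0$ in $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ whose distance from each $z_k$ is at least $(1-\theta)\|z_k\|$. Define

$$G(z)=g_k+(z-z_k)-\beta z\ \text{ on }B(z_k,\theta d_k),\qquad G=0\ \text{ on }\bigcup_mD_m.$$

The Lipschitz constant of $G$ is at most $\ell_1=\ell_0(1+2\theta)/(1-2\theta)$, and $\ell_1<\ell$ for small $\theta$. By the Kirszbraun–Valentine theorem [8, 12], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extend $G$ in this way. Its directional derivatives at $0$ vanish in a dense set of directions, hence in all directions.

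*Smoothing.* We use convolution in infinitely many variables (cf. [5]). Let $\xi=\sum2^{-i}\xi_i\varphi_i$, where the $\xi_i$ are independent with a common smooth even density supported in $[-1,1]$. Put $G_r(z)=\mathbb E\,G(z+r\xi)$. Then $G_r$ is $\ell_1$-Lipschitz, $\|G_r(z)-G(z)\|\le\ell_1r$, and $G_r=G$ near $z_k$ if $r<\theta d_k$. Differentiating the density shows that $G_r$ has a continuous partial derivative in each direction $\varphi_i$. Being Lipschitz, it is therefore Gâteaux differentiable.

Take a smooth radial partition of unity $(\chi_n)_{n\in\mathbb Z}$ on $X\setminus\{0\}$, with $\chi_n$ supported in the annulus $2^{n-1}\le\|z\|\le2^{n+1}$. Put $\tilde G=\sum\chi_nG_{r_n}$ and $\tilde G(0)=0$. Away from $0$,

$$\tilde G'=\sum\chi_nG_{r_n}'+\sum(G_{r_n}-G)\otimes\chi_n'.$$

Each annulus contains only finitely many $z_k$. So we can choose the $r_n$ so small that $\tilde G=G$ near every $z_k$, $\|\tilde G'\|\le\ell$, and $\|\tilde G(z)-G(z)\|\le\|z\|^2$. Then $\tilde G$ is Gâteaux differentiable on all of $X$ and is $\ell$-Lipschitz.

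*The operator.* Let $K=H^{1/2}$ and $F(x)=\beta Kx+\tilde G(Kx)$. The difference quotients of a Lipschitz, Gâteaux differentiable map converge uniformly on compact sets of directions. Since $K$ is compact, $F$ is Fréchet differentiable. It satisfies $(\mathcal A_2)$ by (3.2).

At $x_k=K^{-1}z_k$ we have $F(x_k)=g_k$ and $F'(x_k)=K$. By (O2), the $x_k$ are the iterates (1.2) for $q=\frac12$. By (O1), $x_0$ lies in the range of every $A^\nu$. Finally, (O4) gives

$$\|x_k\|\ge c\mu^{\nu_0k/N},\qquad\|g_k\|\le C\mu^{(\nu_0+1/2)k/N}.$$

For small $\delta$ we have $k_*\ge1$ and $\|g_{k_*-1}\|>\tau\delta$, and (3.1) follows. □

## 4. Examples

The first example samples a continuous trajectory of exponent $\nu_*$ at geometrically growing times. The sampling makes the cone inequality strict. A small oscillating component, modelled on the zigzag of steepest descent [1], then makes the classical rule choose these steps.

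**EXAMPLE 4.1.** *For every $0<\eta<\frac12$ there is an $\eta$-orbit of some exponent $\nu_0<\nu_*(\eta)$.*

*Proof.* For a pair $P=(z,g)$ write

$$\mathcal C(P)=\eta^2\|g\|^2-\|g-z\|^2=2\langle z,g\rangle-\|z\|^2-\kappa^2\|g\|^2,$$

and let $\mathcal C(P,P')$ be the associated symmetric bilinear form.

*Step 1: a continuous trajectory.* Put $b=1-2\nu_*$, so that $(1-\kappa)(1+b)=2b$. In $Z=L^2((0,\infty),\lambda^{b-1}d\lambda/\Gamma(b))$ let

$$z(t)=\kappa\lambda t^be^{-t\lambda},\qquad f(t)=(\lambda-b/t)\,t^be^{-t\lambda}\qquad(t>0).$$

Then $z'=-\kappa\lambda f$. With $J=(st/(s+t))^b$, Gamma integrals give

$$\begin{gathered}\langle f(s),f(t)\rangle=\frac{b(b+1)J}{(s+t)^2},\qquad\langle z(s),z(t)\rangle=\kappa^2\langle f(s),f(t)\rangle,\\ \langle z(s),f(t)\rangle=\kappa\langle f(s),f(t)\rangle-\frac{\kappa b^2J}{t(s+t)}.\end{gathered} \tag{4.1}$$

For $0\le h\le1$ put $f_h(t)=\int_0^1f((1+hu)t)\,du$ and $P_h(t)=(z(t),f_h(t))$. The function $\mathcal C(P_h(s),P_h(t))$ is homogeneous of degree $b-2$ in $(s,t)$. By (4.1),

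$$\mathcal C(P_0(s),P_0(1))=-\kappa b^2\,\frac{s^{b-1}(1-s)^2}{(1+s)^{b+2}}. \tag{4.2}$$

In particular $\mathcal C(P_0(t))=0$.

*Step 2: three estimates for small $h>0$.* First, (4.1) gives

$$\langle z(1)-\kappa^2f(1),f(t)\rangle=\kappa b^2\,\frac{t^{b-1}(t-1)}{(1+t)^{b+2}}.$$

Since $f_h(1)=f(1)+\frac h2f'(1)+O(h^2)$, it follows that

$$\mathcal C(P_h(1))=2^{-b-2}\kappa b^2h+O(h^2)>0. \tag{4.3}$$

Second, by (4.1), $s^{1-b}\mathcal C(P_h(s),P_h(1))$ extends continuously to $(h,s)\in[0,1]\times[0,\frac12]$. By (4.2) it is negative for $h=0$, hence for all small $h$. Thus

$$\mathcal C(P_h(s)-P_h(1))\ge s^{b-2}\,\mathcal C(P_h(1))\qquad(0<s\le\tfrac12). \tag{4.4}$$

Third, $(P_h(s)-P_h(1))/(1-s)$ extends continuously to $(h,s)\in[0,1]\times[\frac12,1]$. For $h=0$ the form $\mathcal C$ is positive on it, by (4.2). So, with $c_1>0$ independent of small $h$,

$$\mathcal C(P_h(s)-P_h(1))\ge c_1(1-s)^2\qquad(\tfrac12\le s\le1). \tag{4.5}$$

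*Step 3: the oscillating component.* Put $r=1+h$. Fix $0\ne\psi\in C_c^\infty(2-\eta,2+\eta)$ and let

$$\chi_h(\lambda)=\frac{\psi(\lambda)+r^{b-1}\psi(r\lambda)}\lambda,\qquad\tilde P_h(t)=t^{b-1}\big(\psi(t\lambda),\chi_h(t\lambda)\big).$$

We have $|\chi_0-\psi|\le\frac\eta2|\chi_0|$. So for small $h$, $\mathcal C(\tilde P_h(1))$ is bounded below by a positive constant, and $\chi_h$ is supported in $(\frac32,\frac52)$.

On $Z\oplus Z$ let $H$ act as multiplication by $\lambda$ in the first summand and by $\lambda/(\kappa h)$ in the second. Define

$$(z_k,g_k)=P_h(r^k)\oplus(-1)^km\tilde P_h(r^k),\qquad\alpha_k=\kappa hr^k.$$

Then $z_{k+1}=z_k-\alpha_kHg_k$ for every $m>0$. By scaling, the formula for $\alpha_k$ in (O2) holds for all $k$ as soon as

$$m^2\langle\lambda(\lambda-1)\chi_h,\chi_h\rangle=\kappa h\,\langle\lambda(1-\kappa h\lambda)f_h(1),f_h(1)\rangle.$$

Both inner products have positive limits as $h\to0$. This determines $m$, and $m^2=O(h)$.

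Up to scaling, the second summand contributes $m^2\mathcal C(\tilde P_h(s)\pm\tilde P_h(1))$, with $s=r^{j-k}$, to the form of the difference of the pairs $j<k$.

- For $s\le\frac12$ the supports are disjoint, and the contribution is positive.
- For $s\ge\frac12$ we have $\|\tilde P_h(s)-\tilde P_h(1)\|\le C(1-s)$ uniformly in $h$. With the minus sign the contribution is at least $-Cm^2(1-s)^2$. With the plus sign it is at least $m^2(c-C(1-s))\ge-C'm^2(1-s)^2$.

For small $h$ these losses are absorbed by (4.5). Fix such an $h$. Since $s\le1/r$, (4.3)–(4.5) give

$$\inf_{k\ge1}\mathcal C(z_0-z_k,\,g_0-g_k)>0. \tag{4.6}$$

*Step 4: compactness and a smaller exponent.* The dilation $(S\varphi)(\lambda)=r^{b/2}\varphi(r\lambda)$ is unitary on $Z\oplus Z$. It satisfies $HS=r^{-1}SH$ and

$$(z_k,g_k)=r^{-k(\nu_*+1/2)}(S^kz_0,S^kg_0).$$

For a large integer $n$ put

$$\nu_0=\nu_*-\tfrac1n,\quad\varrho=r^{-\nu_0-1/2},\quad H_n=r^{\lfloor n\log_rH\rfloor/n},\quad z_0'=1_{[1/n,n]}(H)z_0.$$

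Then $H_nS=r^{-1}SH_n$. Let

$$w=H_n^{-1}(z_0'-\varrho Sz_0'),\qquad\alpha'=\frac{\langle H_nw,w\rangle}{\|H_nw\|^2},\qquad g_0'=\frac w{\alpha'}.$$

The pairs $(z_k',g_k')=\varrho^k(S^kz_0',S^kg_0')$ satisfy (O2) and (O4) for $H_n$, with $N=1$ and $\mu=1/r$.

Since $z_0\in D(H^{-1})$, we have $w\to\alpha_0g_0$ and $H_nw\to\alpha_0Hg_0$ as $n\to\infty$. Hence $\alpha'\to\alpha_0$, and $(z_k',g_k')\to(z_k,g_k)$ uniformly in $k$. So (4.6) persists for large $n$. Because $\|g_0'-g_k'\|$ is bounded, (O3) follows for $j=0$, and then for all $j$ by (O4).

Each $z_k'$ has components in finitely many eigenspaces of $H_n$, and each eigenspace occurs for only finitely many $k$. Let $X$ be the closed span of all these components. It contains the $g_k'$ and is invariant under $S$. The restriction of $H_n$ to $X$ is compact, and (O1) holds. Dividing this restriction by its norm only rescales the steps, and gives the required orbit. □

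In the second example the error oscillates in one singular direction with very little damping. The nonlinearity uses this oscillation to move a fixed fraction of the error into a direction with a much smaller singular value. There the process repeats.

**EXAMPLE 4.2.** *For all sufficiently small $\varepsilon=1-2\eta>0$ there is an $\eta$-orbit for which $z_0$ is an eigenvector of $H$ and whose exponent satisfies*

$$\lim_{\varepsilon\to0}\nu_0\,|\log\varepsilon|=\log\frac6{2\log2-1}<2.75. \tag{4.7}$$

*Proof.* Put $\mu=50\varepsilon$ and $\sigma=\sqrt\mu/3$. Throughout, $\mu$ is small. On $\ell^2$ with basis $(\varphi_i)_{i\ge0}$ let $H\varphi_i=\mu^i\varphi_i$ and $S\varphi_i=\varphi_{i+1}$.

*Step 1: one period.* We look for vectors of the form

$$z_k=(-1)^ka_k\varphi_0+b_k\varphi_1,\qquad p_k=(-1)^k\pi_k\varphi_0+\sigma a_k\varphi_1,\qquad g_k=2(z_k-p_k).$$

With $u_k=a_k-\pi_k$ and $v_k=b_k-\sigma a_k$, condition (O2) reads

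$$\alpha_k=\frac{u_k^2+\mu v_k^2}{u_k^2+\mu^2v_k^2},\qquad a_{k+1}=2\alpha_ku_k-a_k,\qquad b_{k+1}=b_k-2\alpha_k\mu v_k. \tag{4.8}$$

Start from $a_0\in[\frac12,1]$ and $b_0=0$. Take $\pi_k=\mu(1+a_k)$ for $k<n$, where $n=n(a_0)$ is the first index with $a_n\le\frac32\mu$. Then

$$1+a_{k+1}=(1-2\mu)(1+a_k)+2(\alpha_k-1)u_k. \tag{4.9}$$

Suppose that $k<n$, $a_k\le1$ and $0\le b_k\le\sigma$. Then $|v_k|\le\sigma$, $u_k\ge\frac49\mu$ and

$$0\le\alpha_k-1\le\frac{\mu v_k^2}{u_k^2}\le\frac{\mu^2}{9u_k^2}<1.$$

Consequently

$$\tfrac32\mu\le a_k-a_{k+1}\le4\mu,\qquad0\le b_{k+1}\le\sigma,\qquad|b_{k+1}-b_k|\le4\mu\sigma. \tag{4.10}$$

By induction (4.10) holds for all $k<n$, and $n\le1/\mu$. It also gives $a_k>\frac32\mu(n-k)$, hence $u_k\ge\frac49\mu(n-k)$. Therefore

$$\sum_{k<n}(\alpha_k-1)=O(1),\qquad\sum_{k<n}(\alpha_k-1)u_k=O(\mu|\log\mu|).$$

By (4.9), $1+a_k=(1+a_0)e^{-2\mu k}+o(1)$ as $\mu\to0$, uniformly in $a_0$ and $k\le n$. In particular $2\mu n(a_0)\to\log(1+a_0)$.

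Thus, on any fixed subinterval of $[\frac12,1]$, the function $n(a_0)$ is nonconstant for small $\mu$. It is locally constant wherever $a_n<\frac32\mu$. By connectedness we can choose $a_0=1-o(1)$ with $a_n=\frac32\mu$. For this choice (4.8) gives

$$\frac{b_n}\sigma=2\mu\sum_{k<n}(1-2\mu)^{n-1-k}a_k+O(\mu)\longrightarrow\int_0^{\log2}\frac{e^t}2(2e^{-t}-1)\,dt=\log2-\frac12<\frac15.$$

So $|v_n|\le\sigma/5$. Regard $\alpha_nu_n$ as a continuous function of $u_n$. It is less than $\frac34\mu$ at $u_n=\frac7{10}\mu$ and at least $\frac34\mu$ at $u_n=\frac34\mu$. Hence some $\pi_n\in[\frac34\mu,\frac45\mu]$ gives $a_{n+1}=0$.

Put $N=n+1$ and $\varrho=b_N/a_0$. Then $z_N=\varrho Sz_0$, and we continue by $(z_{k+N},g_{k+N})=\varrho(Sz_k,Sg_k)$. Conditions (O1), (O2) and (O4) hold, with

$$\mu^{\nu_0}=\frac\varrho{\sqrt\mu}\longrightarrow\frac13\Big(\log2-\frac12\Big).$$

This gives (4.7), and also $\varrho\le\sigma/5$.

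*Step 2: the cone condition.* Put $p_k=z_k-g_k/2$ for all $k$, and let $\Delta$ denote the difference of the terms with indices $j<k$. We claim that

$$Q:=\tfrac14\|\Delta g\|^2-\|\Delta g-\Delta z\|^2=2\langle\Delta z,\Delta p\rangle-3\|\Delta p\|^2\ge\frac\mu{20}\|\Delta z\|^2. \tag{4.11}$$

By (O4) we may assume $j\le n$. The form $Q$ is a sum over coordinates. If $k\le n$, then (4.10) gives $|b_j-b_k|\le\frac83\sigma(a_j-a_k)$, so the coordinate $\varphi_1$ contributes at least

$$-\big(\tfrac{16}3+3\big)\sigma^2(a_j-a_k)^2\ge-\mu(a_j-a_k)^2.$$

*(a) $k\le n$ and $k-j$ is even.* Put $D=a_j-a_k\ge3\mu$ and $\pi=\pi_j-\pi_k$. Then $\mu D\le\pi\le D/9$, so $\varphi_0$ contributes $\pi(2D-3\pi)\ge\frac53\mu D^2$. Thus $Q\ge\frac23\mu D^2$, while $\|\Delta z\|^2\le2D^2$.

*(b) $k\le n$ and $k-j$ is odd.* Put $D=a_j+a_k\ge\frac92\mu$ and $\pi=\pi_j+\pi_k$. Then $\frac{11}4\mu a_j\le\pi\le D/2$, so $\varphi_0$ contributes $\pi(2D-3\pi)\ge\frac{11}8\mu a_j^2$. Thus $Q\ge\frac38\mu a_j^2$, while $\|\Delta z\|^2\le5a_j^2$.

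*(c) $k>n$.* The coordinate $\varphi_0$ contributes $\pi_j(2a_j-3\pi_j)$. This is at least $(1-3\mu)\mu a_j(1+a_j)$ for $j<n$, and at least $\frac3{10}\mu a_n$ for $j=n$. In both cases it is at least $\frac14\mu a_j+\frac12\mu a_j^2$.

From $\varrho\le\sigma/5$ and the form of the vectors we get

$$\|z_k\|\le\tfrac14\sigma,\qquad\|p_k\|\le\tfrac14\sigma^2,\qquad|\langle p_k,\varphi_1\rangle|\le\tfrac12\mu\sigma,\qquad\langle z_k,p_k\rangle\ge0.$$

Since $\mu\le\frac23a_j$, the remaining coordinates contribute

$$\begin{aligned}2\langle b_j\varphi_1-z_k,\,\sigma a_j\varphi_1-p_k\rangle-3\|\sigma a_j\varphi_1-p_k\|^2&\ge-\mu\sigma^2-\tfrac12\sigma^2a_j-4\sigma^2a_j^2-\tfrac34\sigma^4\\&\ge-\tfrac17\mu a_j-\tfrac12\mu a_j^2.\end{aligned}$$

Thus $Q\ge\frac1{10}\mu a_j$, while $\|\Delta z\|^2\le a_j^2+2\sigma^2\le2a_j$.

This proves (4.11). Since $Q\ge0$ implies $\|\Delta g\|\le2\|\Delta z\|$, we obtain

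$$\|\Delta g-\Delta z\|^2\le\Big(\frac14-\frac\mu{80}\Big)\|\Delta g\|^2.$$

So (O3) holds with $\eta_0=\frac12-\frac\mu{80}<\frac12-\frac\varepsilon2=\eta$. □

**THEOREM 4.3.** *For all $0<\eta<\frac12$ and $0<q<\frac12$,*

$$0<\nu_{1/2}(\eta)<\frac{\sqrt{1-\eta^2}}{1+\sqrt{1-\eta^2}}\le\nu_q(\eta).$$

*Moreover, as $\eta\uparrow\frac12$,*

$$\frac12\log(2+\sqrt3)-o(1)\ \le\ \nu_{1/2}(\eta)\,|\log(1-2\eta)|\ \le\ \log\frac6{2\log2-1}+o(1).$$

*Proof.* If $\|K\|\le1$, then $B\le1$, so every $\tau\ge6/(1-2\eta)$ satisfies (1.4). Theorem 3.1 with Lemma 2.2 gives $\nu_q\ge\nu_*$. Theorem 3.1 with Lemma 2.4 gives $\nu_{1/2}>0$ on taking $\theta=10^{-3}$, and the asymptotic lower bound on taking $\theta=1/|\log(1-2\eta)|$. The two upper bounds follow from Proposition 3.2 and Examples 4.1 and 4.2. □

**REMARK 4.4.** The difference between the step lengths is visible on a single problem. Given $r>0$, Example 4.2 provides an operator satisfying $(\mathcal A_2)$ with some $\eta<\frac12$, for which $x_0-\hat x$ is a singular vector of $K$. With $y^\delta=y$, the classical step and the rule (1.4) leave an error of at least $c\delta^r$. On the same problem every $q<\frac12$ gives $O(\delta^{0.48})$, by Theorem 3.1. Updating the derivative does not repair the classical step on this run, because $F'(x_k)=K$ at every iterate.

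**REMARK 4.5.** The lower bounds concern the error at the discrepancy index, not its decay in terms of $k$. The operators constructed are not claimed to satisfy $(\mathcal A_1)$, so they do not contradict rates proved under that assumption. We have not determined the exact value of $\nu_q(\eta)$ for any $q$, nor the constant in the asymptotics of $\nu_{1/2}(\eta)$.

## References

[1] Akaike H, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math., 11 (1959), 1–16.

[2] Gao J, Lu X and Tian L, Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems, arXiv:2611.33677 (2026).

[3] George S and Sabari M, Convergence rate results for steepest descent type method for nonlinear ill-posed equations, Appl. Math. Comput., 294 (2017), 169–179.

[4] George S and Sabari M, Error estimate for modified steepest descent method for nonlinear ill-posed problems under Hölder-type source condition, Mathematical Inverse Problems, 4 (2017), no. 1, 1–11.

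[5] Hájek P and Johanis M, Smooth Analysis in Banach Spaces, De Gruyter, Berlin, 2014.

[6] Hanke M, Neubauer A and Scherzer O, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math., 72 (1995), 21–37.

[7] Jin Q, Convergence rates of Landweber-type methods for inverse problems in Banach spaces, arXiv:2411.09113 (2024).

[8] Kirszbraun M. D, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math., 22 (1934), 77–108.

[9] Neubauer A and Scherzer O, A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems, Z. Anal. Anwend., 14 (1995), no. 2, 369–377.

[10] Ryu E. K, Taylor A. B, Bergeling C and Giselsson P, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim., 30 (2020), 2251–2271.

[11] Scherzer O, A convergence analysis of a method of steepest descent and a two-step algorithm for nonlinear ill-posed problems, Numer. Funct. Anal. Optim., 17 (1996), no. 1–2, 197–214.

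[12] Valentine F. A, A Lipschitz condition preserving extension for a vector function, Amer. J. Math., 67 (1945), 83–93.
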